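\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\title{The worst-case error of transformed $\ell_1$ minimization\\ for non-sparse expansions and noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately transformed $\ell_1$ (TL1) minimization recovers a non-sparse vector under a restricted isometry bound $\delta_{2s}\le\delta$. For every $\delta<1$, every penalty parameter, every size of the tail and every noise level, we bound the error by the value of an explicit problem in five real variables. The bound holds for all $s$ and for every feasible point whose penalty does not exceed that of the target. It is asymptotically attained by such points, and by global minimizers when there is no noise. In the noiseless case it has a closed form for $\delta\le1/3$, and it is finite exactly when the penalty of the tail lies below a critical level. For $\delta<1/\sqrt2$ we deduce an explicit estimate whose tail constant is optimal. These results correct and sharpen the recovery theorems of Guo, Li and Liu, and they apply to Legendre expansions computed by stochastic collocation.
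\end{abstract}

\noindent\textbf{Key words.} Uncertainty quantification, stochastic collocation, transformed $\ell_1$ penalty, restricted isometry property, worst-case error

\section{Introduction}
We consider the approximation of a function $f:\mathbb{R}^d\to\mathbb{R}$ by a generalized polynomial chaos (gPC) expansion \cite{XK} when there are fewer evaluations of $f$ than basis functions. This is the usual situation in uncertainty quantification, where each evaluation requires an expensive simulation. Compressive sensing selects a solution of the resulting underdetermined system by minimizing the $\ell_1$ norm \cite{DO,RW,YGX}. The coefficients of a smooth function decay but rarely vanish, so the estimates that matter here are those for non-sparse vectors.

Nonconvex penalties such as $\ell_p$ and $\ell_{1-2}$ promote sparsity more strongly than the $\ell_1$ norm; see \cite{YLHX,ZL}. Our subject is the transformed $\ell_1$ (TL1) penalty $P_a$, $a>0$, studied by Zhang and Xin \cite{ZX}. Guo, Li and Liu \cite{GLL} brought it to stochastic collocation. Their main theorem asserts that, if $\delta_{2s}<(1+\sqrt2\,\frac{a+1}{a})^{-1}$, then the TL1 solution $\hat x$ satisfies
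\begin{equation}\label{eq:old}
\|\hat x-x\|_2\le C_0s^{-1/2}P_a(x-x_s)+C_1\varepsilon .
\end{equation}
Here $x_s$ keeps the $s$ entries of $x$ of largest modulus, and $\varepsilon$ is the noise level. As Remark \ref{rem:false} shows, \eqref{eq:old} cannot hold for all $x$.

Li, Chen, Ge and Yang \cite{LCGY} recently analyzed a family of penalties containing TL1. For TL1 they recover sparse vectors under $\delta_{2s}<\sqrt{a/(2a+1)}$, and \cite{LCGHY} treats non-sparse image gradients under the same condition. Both works first rescale the problem so that the whole signal is small. For exactly sparse vectors, recovery guarantees also pass from $\ell_1$ to concave penalties \cite{GN,LJG,TW}. The sharp $\ell_1$ condition $\delta_{2s}<1/\sqrt2$ of Cai and Zhang \cite{CZ} is therefore already available in that case. None of these results identifies the worst-case error for a non-sparse vector.

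Our contribution has two parts. First, we find that error as a joint function of the isometry constant, the tail and the noise (Theorem \ref{thm:main}). No rescaling is needed, and the whole range $\delta_{2s}<1$ is covered. With noise, the worst case is taken over all feasible points whose penalty is at most that of $x$. Second, we turn the result into explicit estimates (Theorems \ref{thm:noiseless} and \ref{thm:noisy}). For example, if $\delta_{2s}\le\delta\le1/3$ and $\varepsilon=0$, then
\[
\|\hat x-x\|_2\le a\sqrt{\frac{(1+\delta)s}{\delta}}\;\frac{\theta}{1-\theta}
\qquad\text{whenever}\qquad
\theta=\frac{2\delta}{1-\delta}\,\frac{P_a(x-x_s)}{(a+1)s}<1 .
\]
Equality occurs, and no finite bound of order $\sqrt s$ exists for $\theta\ge1$.

The proof builds on the sparse decomposition of Cai and Zhang \cite{CZ} and of Xu and Xu \cite{XX}. We generate the decomposition by pairwise rounding \cite{AS,DT}, which controls the sign of its variance term. This allows us to replace an arbitrary error vector by one with only two magnitudes, without increasing its measurement residual. The matching examples extend the construction of Davies and Gribonval \cite{DG}.

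Section 2 describes the collocation problem, and Section 3 collects the preliminaries. The recovery theorems are stated in Section 4. Section 5 gives the extremal examples, and Section 6 concludes. The upper bounds are proved in the appendices.

\section{gPC expansion and problem setup}
Let $z$ be uniformly distributed on $[-1,1]^d$. Let $\Phi_1,\dots,\Phi_N$ be the orthonormal tensor Legendre polynomials of total degree at most $k$, so that $N=\binom{d+k}{k}$. We wish to find the coefficients of
\begin{equation}\label{eq:gpc}
f(z)=\sum_{n=1}^Nx_n\Phi_n(z)
\end{equation}
from perturbed values at points $z^1,\dots,z^M$. The data are $b=Ax+e$, where $A=(\Phi_n(z^i))\in\mathbb{R}^{M\times N}$. The vector $e$ may include the error of truncating an infinite expansion. By orthonormality, the $L^2$ error in $f$ equals the $\ell_2$ error in $x$.

\section{Preliminaries}
We write $B\in\mathbb{R}^{M\times N}$ for a general sensing matrix and assume that $b=Bx+e$ with $\|e\|_2\le\varepsilon$. The restriction of a vector $h$ to an index set $S$ is $h_S$.

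\subsection{Restricted isometry property}
The constant $\delta_{2s}$ of $B$ is the least $\delta\ge0$ for which
\[
(1-\delta)\|v\|_2^2\le\|Bv\|_2^2\le(1+\delta)\|v\|_2^2
\]
whenever $v$ has at most $2s$ nonzero entries. Throughout, $\delta\in(0,1)$ is an upper bound for $\delta_{2s}$, and
\[
\lambda=\frac{2\delta}{1+\delta},\qquad \gamma=\frac{1-\lambda}{\lambda}=\frac{1-\delta}{2\delta}.
\]

\subsection{Constrained TL1 minimization}
The TL1 penalty is
\[
P_a(x)=\sum_{i=1}^N\rho_a(|x_i|),\qquad \rho_a(t)=\frac{(a+1)t}{a+t},
\]
and the recovery problem is
\begin{equation}\label{eq:TL1}
\min_{v\in\mathbb{R}^N}P_a(v)\quad\text{subject to}\quad\|Bv-b\|_2\le\varepsilon .
\end{equation}
The function $\rho_a$ is increasing, concave and subadditive on $[0,\infty)$. The quotient $\psi(t)=\rho_a(t)/t=(a+1)/(a+t)$ is decreasing and convex.

\begin{Definition}
A vector $\hat x$ is \emph{admissible} if $\|B\hat x-b\|_2\le\varepsilon$ and $P_a(\hat x)\le P_a(x)$.
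\end{Definition}

Every minimizer of \eqref{eq:TL1} is admissible. The next lemma is standard; see \cite{C,GLL}.

\begin{Lemma}\label{lem:cone}
Let $\hat x$ be admissible and $P_a(x-x_s)\le ys$. Put $h=\hat x-x$, and let $S$ index its $s$ entries of largest modulus. Then $\|Bh\|_2\le2\varepsilon$ and
\begin{equation}\label{eq:cone}
P_a(h_{S^c})-P_a(h_S)\le2ys .
\end{equation}
\end{Lemma}
\begin{proof}
The first claim is the triangle inequality. Let $S_0$ index the $s$ largest entries of $x$. Subadditivity gives
\[
P_a(x)\ge P_a(x+h)\ge P_a(x_{S_0})-P_a(h_{S_0})+P_a(h_{S_0^c})-P_a(x_{S_0^c}).
\]
This is \eqref{eq:cone} with $S_0$ in place of $S$, and passing to $S$ cannot increase its left side.
\end{proof}

\begin{Remark}\label{rem:false}
The estimate \eqref{eq:old}, stated without a restriction on $x$ in Theorems 4.1 and 4.2 of the arXiv version of \cite{GLL}, fails for every matrix with a nontrivial kernel. Take $0\ne h\in\ker B$, $x=th$ and $\varepsilon=0$. Then $\hat x=0$, so the error is $|t|\,\|h\|_2$, while $P_a(x-x_s)\le(a+1)N$ for all $t$. The proof in \cite{GLL} bounds a sum of $\ell_2$ norms by a multiple of $P_a$. That step needs $t\le\rho_a(t)$, which holds only for $t\le1$.
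\end{Remark}

\section{Recovery of gPC coefficients via TL1 minimization}
The extremal error vectors have $s$ entries of one size $T$ and about $rs$ entries of a size $u\le T$. We describe them as follows.

\begin{Definition}
A \emph{profile} is a triple $(T,u,r)$ of real numbers with $T\ge u>0$ and $r\ge1$. Its length is $R=(T^2+ru^2)^{1/2}$. We write $\sigma$ for the maximum of $pT+qru$ over all $(p,q)$ with
\begin{equation}\label{eq:pq}
p\ge q\ge0,\qquad p^2+q^2\le\lambda,\qquad p^2+rq^2\le1 .
\end{equation}
For $y,\eta\ge0$, define
\begin{equation}\label{eq:E}
E(y,\eta)=\sup\Big\{R:\ r\rho_a(u)-\rho_a(T)\le2y,\quad(1+\delta)(R^2-\sigma^2)\le4\eta^2\Big\},
\end{equation}
where the supremum is over all profiles and $\sup\emptyset=0$.
\end{Definition}

The function $E$ depends on $a$ and $\delta$, but not on $s$, $M$ or $N$.

\begin{Theorem}[Worst-case error]\label{thm:main}
Let $a>0$, $0<\delta<1$ and $y,\eta\ge0$. Consider the hypotheses
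\begin{equation}\label{eq:hyp}
\delta_{2s}\le\delta,\qquad P_a(x-x_s)\le ys,\qquad\|e\|_2\le\varepsilon=\eta\sqrt s .
\end{equation}
\begin{enumerate}
\item[(i)] For every $s\ge1$, under \eqref{eq:hyp}, every admissible $\hat x$ satisfies
\[
\|\hat x-x\|_2\le\sqrt s\,E(y,\eta).
\]
\item[(ii)] Let $0\le E'<E(y,\eta)$. For all sufficiently large $s$ there are $B,x,e$ satisfying \eqref{eq:hyp} and an admissible $\hat x$ with $\|\hat x-x\|_2>\sqrt s\,E'$. If $\eta=0$, this $\hat x$ is a global minimizer of \eqref{eq:TL1}.
\end{enumerate}
\end{Theorem}

Part (i) is proved in Appendix \ref{app:A} and part (ii) in Section \ref{sec:ex}. To evaluate the bound, we measure the tail by
\begin{equation}\label{eq:theta}
\theta=\frac{y}{(a+1)\gamma}.
\end{equation}
For a given vector $x$ we take $y=P_a(x-x_s)/s$.

\begin{Theorem}[Noiseless recovery]\label{thm:noiseless}
Let $a>0$ and $0<\delta<1$. Then $E(y,0)$ is finite if and only if $\theta<1$. Moreover,
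\begin{equation}\label{eq:closed}
E(y,0)=a\sqrt{\frac{1+\delta}{\delta}}\;\frac{\theta}{1-\theta}
\qquad\text{if}\qquad\frac{3\delta-1}{1+\delta}\le\theta<1 .
\end{equation}
For $\delta\le1/3$ this covers all $\theta\in[0,1)$. In the range \eqref{eq:closed}, if $\gamma s$ is an integer, the error $\sqrt s\,E(y,0)$ is attained by a minimizer of \eqref{eq:TL1}, and no reconstruction method can guarantee less than half of it under \eqref{eq:hyp}.
\end{Theorem}

We next give an explicit replacement for \eqref{eq:old}. For $\delta<1/\sqrt2$, set
\begin{equation}\label{eq:D}
D_0=\max_{w\ge1}\frac{2\sqrt{(1+\gamma)(1+w^2)}}{\gamma(1+w^2)+1-w},\qquad
D_1=\frac{5/2+\sqrt2\,D_0}{\sqrt{1-\delta}} .
\end{equation}
The denominator in $D_0$ is positive because $4\gamma(1+\gamma)=\delta^{-2}-1>1$.

\begin{Theorem}[Noisy recovery]\label{thm:noisy}
Let $a>0$, $\delta_{2s}\le\delta<1/\sqrt2$ and $\theta<1$. Then every admissible $\hat x$ satisfies
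\begin{equation}\label{eq:new}
\|\hat x-x\|_2\le\frac1{1-\theta}\Big(\frac{a}{a+1}\,D_0\,s^{-1/2}P_a(x-x_s)+D_1\varepsilon\Big).
\end{equation}
If $\delta\le1/3$, then $D_0=2\sqrt{\delta(1+\delta)}/(1-\delta)$. Even for minimizers with $\varepsilon=0$, the constant $D_0$ cannot be replaced by a smaller one independent of $s$. For $\delta\ge1/\sqrt2$ no finite constant can take its place.
\end{Theorem}

The upper bounds in these two theorems are proved in Appendix \ref{app:B}, and the lower bounds in Section \ref{sec:ex}. We do not claim that $D_1$ is optimal; the exact dependence on the noise is given by \eqref{eq:E}.

\begin{Remark}
The sparse recovery tests in \cite{GLL} use $a=0.3$. For this value, the conditions on $\delta_{2s}$ in \cite{GLL} and \cite{LCGY} are about $0.140$ and $0.433$. Theorem \ref{thm:noisy} allows $0.707$, and Theorem \ref{thm:main} allows any value below $1$. At $a=0.3$ and $\delta=0.1$, the constants stated for \eqref{eq:old} are about $12.5$ and $39.0$. Those in \eqref{eq:new} are about $0.17/(1-\theta)$ and $3.73/(1-\theta)$.
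\end{Remark}

\begin{Remark}
Since $\theta\le\|x-x_s\|_1/(a\gamma s)$, every $a\ge2\|x-x_s\|_1/(\gamma s)$ gives $\theta\le1/2$. Thus the tail alone determines a safe range of $a$, however large the leading coefficients are.
\end{Remark}

\begin{Remark}
The proof of \eqref{eq:new} uses $\hat x$ only through the conclusions of Lemma \ref{lem:cone}. For an $\ell_1$ minimizer, these hold with numbers $y=y_a$ that tend to $\|x-x_s\|_1/s$ as $a\to\infty$. Its error is therefore at most $D_0s^{-1/2}\|x-x_s\|_1+D_1\varepsilon$. At $\delta=0.1$, $1/3$ and $1/2$, the values of $D_0$ are about $0.74$, $2$ and $3.93$. The corresponding constants in \cite[Theorem 2.1]{CZ} are about $2.81$, $4.60$ and $7.61$.
\end{Remark}

\subsection{Recovery of Legendre expansions}
We use the following result, as given in \cite{RW}. Suppose that $N$ orthonormal functions are bounded in modulus by $\Theta$ and are sampled at $M$ independent points from their orthogonality measure. There are absolute constants $C,c>0$ such that, if $M\ge C\delta^{-2}\Theta^2s\log^3(2s)\log N$, then the sampling matrix divided by $\sqrt M$ has $\delta_{2s}\le\delta$ with probability at least $1-N^{-c\log^3(2s)}$.

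\begin{Theorem}[Recovery of polynomial functions]
In the setting of Section 2, let the points be independent and uniform, let $0<\delta<1$, and suppose that
\[
M\ge C\delta^{-2}3^ks\log^3(2s)\log N .
\]
With probability at least $1-N^{-c\log^3(2s)}$, the following holds for all $a>0$, all $f$ of the form \eqref{eq:gpc} and all $\|e\|_2\le\varepsilon$. If $\hat x$ minimizes $P_a(v)$ subject to $\|Av-b\|_2\le\varepsilon$, then $\hat f=\sum_n\hat x_n\Phi_n$ satisfies
\[
\|\hat f-f\|_{L^2}\le\sqrt s\,E\Big(\frac{P_a(x-x_s)}{s},\frac{\varepsilon}{\sqrt{Ms}}\Big).
\]
If $\delta<1/\sqrt2$ and $\theta<1$, this error is also at most the right side of \eqref{eq:new} with $\varepsilon/\sqrt M$ in place of $\varepsilon$.
\end{Theorem}
\begin{proof}
The Legendre polynomial of multi-degree $\alpha$ has squared supremum norm $\prod_i(2\alpha_i+1)\le3^k$. Apply Theorems \ref{thm:main} and \ref{thm:noisy} to $B=A/\sqrt M$, for which the noise level is $\varepsilon/\sqrt M$.
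\end{proof}

\section{Extremal examples}\label{sec:ex}
The matrices below have Gram matrices that differ from a multiple of the identity by rank one. In the noiseless case they have a one-dimensional kernel, as in \cite{CZ,DG}.

\subsection{Two-level examples: proof of Theorem \ref{thm:main}(ii)}\label{sec:two}
Choose a profile in \eqref{eq:E} with $R>E'$. We may assume that
\begin{equation}\label{eq:strict}
r=1\qquad\text{or}\qquad r\rho_a(u)-\rho_a(T)<2y .
\end{equation}
To see this, multiply $T$ and $u$ by a number $t<1$ close to $1$. This preserves $R>E'$ and the second constraint in \eqref{eq:E}, and
\[
r\rho_a(tu)-\rho_a(tT)=\rho_a(tu)\Big(r-\frac Tu\cdot\frac{a+tu}{a+tT}\Big).
\]
As $t$ decreases, the first factor strictly decreases. The bracket does not increase, and it strictly decreases if $T>u$. If the bracket is positive at $t=1$, the product therefore drops strictly. If it is nonpositive at $t=1$ and $r>1$, then $T>u$ and the product becomes negative. This gives \eqref{eq:strict}.

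Let $(p,q)$ attain $\sigma$. Put $n=\lceil rs\rceil$ and $\kappa=\sqrt{rs/n}\le1$, and define
\[
h=(\underbrace{T,\dots,T}_{s},\underbrace{\kappa u,\dots,\kappa u}_{n}),\qquad
\xi=s^{-1/2}(\underbrace{p,\dots,p}_{s},\underbrace{\kappa q,\dots,\kappa q}_{n}).
\]
Then $\|h\|_2=\sqrt sR$, $\langle h,\xi\rangle=\sqrt s\,\sigma$ and $\|\xi\|_2\le1$. Set
\[
B=\sqrt{1+\delta}\,(I-\xi\xi^\top)^{1/2}.
\]
Any $2s$ entries of $\xi$ have squared norm at most $p^2+q^2\le\lambda$. Since $(1+\delta)(1-\lambda)=1-\delta$, we get $\delta_{2s}\le\delta$. Also, $\|Bh\|_2^2=s(1+\delta)(R^2-\sigma^2)\le4\varepsilon^2$.

Let $\ell=\min\{n,\lfloor ys/\rho_a(u)\rfloor\}$. Let $x$ equal $-h$ on the first $s+\ell$ coordinates and vanish elsewhere. Put $\hat x=x+h$ and $e=Bh/2$. Then \eqref{eq:hyp} holds, $B\hat x-b=e$, and
\[
P_a(\hat x)-P_a(x)=(n-2\ell)\rho_a(\kappa u)-s\rho_a(T).
\]
This is nonpositive if $r=1$. Otherwise, after division by $s$, it converges as $s\to\infty$ to
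\[
\max\{-r\rho_a(u),\ r\rho_a(u)-2y\}-\rho_a(T)<0 .
\]
Hence $\hat x$ is admissible for large $s$, and its error is $\sqrt sR$.

If $\eta=0$, then $\ker B=\mathbb{R}h$, so the feasible set is the line $(1-t)x+t\hat x$. The vectors $x$ and $\hat x$ have disjoint supports. Along this line the penalty is therefore nonincreasing for $t\le0$, concave on $[0,1]$, and nondecreasing for $t\ge1$. Its minimum is attained at $t=1$. \qed

\subsection{Flat examples: the lower bounds in Theorem \ref{thm:noiseless}}
Take $T=u$, $r=1+2\gamma$ and $p=q=\sqrt{\lambda/2}$. Then
\[
\sigma=R=u\sqrt{(1+\delta)/\delta},\qquad r\rho_a(u)-\rho_a(T)=2\gamma\rho_a(u).
\]
This profile is allowed in $E(y,0)$ exactly when $u/(a+u)\le\theta$. For $\theta\ge1$ every $u$ is allowed, so $E(y,0)=\infty$. For $0<\theta<1$, the choice $u=a\theta/(1-\theta)$ gives the lower bound in \eqref{eq:closed}. The case $\theta=0$ is trivial.

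If $\gamma s$ is an integer, apply the construction of Section \ref{sec:two} directly to this profile, with $\ell=\gamma s$. Both $x$ and $\hat x$ have $(1+\gamma)s$ nonzero entries of modulus $u$, so both are minimizers. They produce the same data and both have tail penalty $ys$. Any method errs by at least $\|\hat x-x\|_2/2$ on one of them. \qed

\subsection{Small amplitudes: the optimality in Theorem \ref{thm:noisy}}
Fix $w\ge1$, and take $T=wu$ and $r=1+\gamma(1+w^2)$. Then $R=u\sqrt{(1+\gamma)(1+w^2)}$, and the pair $(p,q)=(T,u)/R$ shows that $\sigma=R$. As $u\to0$,
\[
r\rho_a(u)-\rho_a(T)=\frac{a+1}{a}\big(\gamma(1+w^2)+1-w\big)u+O(u^2).
\]
If $\delta<1/\sqrt2$, let $w$ attain the maximum in \eqref{eq:D} and call this quantity $2y$. Then $\theta\to0$ and $R/y\to aD_0/(a+1)$. If $\delta\ge1/\sqrt2$, take $w=1/(2\gamma)$. The linear term is then nonpositive, so the profile is allowed with $y$ a fixed multiple of $u^2$, and $R/y\to\infty$. Both optimality claims now follow from Theorem \ref{thm:main}(ii). \qed

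\begin{Remark}
Let $B'$ be any wide matrix with $\delta_{2s}\le\delta$. Replacing $B$ by $\operatorname{diag}(B,B')$ and padding the vectors with zeros preserves all the properties above. The examples therefore exist with $M/N$ arbitrarily small.
\end{Remark}

\section{Conclusion}
The worst-case error of TL1 recovery under a restricted isometry bound is governed by vectors with two magnitudes. For $\delta<1/\sqrt2$ it is linear in $P_a(x-x_s)$ when the tail is small, and it has a pole at $P_a(x-x_s)=(a+1)s(1-\delta)/(2\delta)$. Two questions are left open. With noise, our extremal points are admissible but need not be global minimizers, whose worst-case error may be smaller. Also, the bounds apply to the output of a local solver such as DCA-TL1 \cite{ZX} once that output is admissible, and we have not proved that it always is.

\appendix
\section{Proof of Theorem \ref{thm:main}(i)}\label{app:A}
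The first lemma adds one inequality to the sparse decomposition of \cite{CZ,XX}. Its proof is the pivotal procedure of \cite{DT}, combined with the convexity argument of pipage rounding \cite{AS}.

\begin{Lemma}\label{lem:round}
Let $Q$ be a quadratic form that is nonnegative on $2$-sparse vectors. Let $K\ge1$ be an integer, and let $g\ge0$ satisfy $\|g\|_1=L>0$ and $\|g\|_\infty\le L/K$. There is a random vector $v$, supported in the support of $g$ and having exactly $K$ nonzero entries, all equal to $L/K$, such that
\[
\mathbb{E}v=g,\qquad\mathbb{E}Q(v)\ge Q(g).
\]
\end{Lemma}
\begin{proof}
Call an entry fractional if it lies in $(0,L/K)$. The entries sum to $L$, so if one is fractional, then so is another. Vary these two entries, keeping their sum fixed and both in $[0,L/K]$. This describes a segment. Move to one of its endpoints at random, with probabilities that preserve the mean. The direction of the segment is $2$-sparse, so $Q$ is convex on it and its expectation does not decrease. Each step removes a fractional entry, so the procedure terminates.
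\end{proof}

Theorem \ref{thm:main}(i) follows at once from Lemma \ref{lem:cone} and the next proposition.

\begin{Proposition}
Let $\delta_{2s}\le\delta$, and let $h\ne0$ satisfy \eqref{eq:cone} with $y\ge0$. Put $G(v)=\|Bv\|_2^2/(1+\delta)$. There are a profile and a pair $(p,q)$ satisfying \eqref{eq:pq} such that
\begin{gather}
sR^2\ge\|h\|_2^2,\qquad r\rho_a(u)-\rho_a(T)\le2y,\label{eq:goal1}\\
s\big(R^2-(pT+qru)^2\big)\le G(h).\label{eq:goal2}
\end{gather}
\end{Proposition}
\begin{proof}
Put $Q(v)=\|v\|_2^2-G(v)$. Then
\begin{equation}\label{eq:Q}
0\le Q(v)\le\lambda\|v\|_2^2\qquad\text{for all $2s$-sparse $v$}.
\end{equation}
If $G(h)\ge(1-\lambda)\|h\|_2^2$, take $T=u=\|h\|_2/\sqrt{2s}$, $r=1$ and $p=q=\sqrt{\lambda/2}$.

Assume from now on that $G(h)<(1-\lambda)\|h\|_2^2$. Then $h$ has more than $2s$ nonzero entries. It also suffices to find a solution with $r>0$. Indeed, $r\le1$ would give $(pT+qru)^2\le(p^2+rq^2)R^2\le\lambda R^2$, and then \eqref{eq:goal1} and \eqref{eq:goal2} would contradict our assumption.

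After permuting the columns of $B$ and changing their signs, we have $h_1\ge h_2\ge\dots\ge0$. Put $L_i=\sum_{l>i}h_l$. Call $i\in\{0,\dots,2s-1\}$ \emph{good} if $h_{i+1}\le L_i/(2s-i)$. This is the splitting used for the $k$-support norm in \cite{AFS}. The index $2s-1$ is good. Since $L_{i-1}=h_i+L_i$,
\begin{equation}\label{eq:good}
h_i>\frac{L_i}{2s-i}\qquad\text{if $i\ge1$ and $i-1$ is not good.}
\end{equation}

\medskip\noindent\emph{Step 1: reduction to two dimensions.}
Let $j$ be the smallest good index with $j\ge s$. Write $h=h'+h''$, where $h'$ consists of the first $j$ entries, and put
\[
H=\|h'\|_2^2,\qquad L=L_j,\qquad K=2s-j,\qquad u_0=\|h''\|_2^2/L .
\]
Apply Lemma \ref{lem:round} to $h''$, obtaining $v$, and define $u_1$ by
\[
Lu_1=\|h''\|_2^2+\mathbb{E}Q(v)-Q(h'')=\mathbb{E}Q(v)+G(h'').
\]
The lemma gives $u_1\ge u_0$. Convexity of $G$ gives $Lu_1\le\mathbb{E}\|v\|_2^2=L^2/K$. Thus
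\begin{equation}\label{eq:u1}
0<u_0\le u_1\le L/K .
\end{equation}
Since $\mathbb{E}v=h''$, the quadratic form $\widetilde Q(\alpha,\beta)=\mathbb{E}Q(\alpha h'+\beta v)$ satisfies
\begin{equation}\label{eq:Qt1}
\widetilde Q(\alpha,\beta)=\alpha^2H+\beta^2Lu_1-G(\alpha h'+\beta h'')\le\alpha^2H+\beta^2Lu_1 .
\end{equation}
Each vector $\alpha h'+\beta v$ is $2s$-sparse, so \eqref{eq:Q} also gives
\begin{equation}\label{eq:Qt2}
0\le\widetilde Q(\alpha,\beta)\le\lambda(\alpha^2H+\beta^2L^2/K).
\end{equation}

By the Cauchy--Schwarz inequality for the positive semidefinite form $\widetilde Q$, there are $c_1,c_2$ such that $(\alpha c_1H+\beta c_2L)^2\le\widetilde Q(\alpha,\beta)$ everywhere, with equality at $(1,1)$. Use \eqref{eq:Qt2} at $(c_1,c_2K/L)$, and \eqref{eq:Qt1} at $(c_1,c_2/u_1)$ and at $(1,1)$. We obtain
\begin{equation}\label{eq:c}
c_1^2H+Kc_2^2\le\lambda,\qquad c_1^2H+\frac L{u_1}c_2^2\le1,\qquad H+Lu_1-(c_1H+c_2L)^2\le G(h).
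\end{equation}
These inequalities persist when $c_1,c_2$ are replaced by their absolute values. If then $c_2>c_1L/K$, replace the pair by the nonnegative pair with $c_2=c_1L/K$ and the same value of $c_1^2H+Kc_2^2$. This increases $c_1H+c_2L$, by Cauchy--Schwarz, and decreases $c_2$. Since $L/u_1\ge K$, it preserves \eqref{eq:c}. We may therefore assume that
\begin{equation}\label{eq:tau}
c_1\ge0,\qquad c_2=c_1\tau\quad\text{for some }\tau\in[0,L/K].
\end{equation}

We will use two estimates for the penalty:
\begin{equation}\label{eq:pen}
L\psi(u)\le P_a(h'')\quad\text{if }u\ge u_0,\qquad
P_a(h_S)\le s\rho_a(T)\quad\text{if }sT^2\ge\|h_S\|_2^2 .
\end{equation}
The first follows from the monotonicity of $\psi$ and Jensen's inequality with weights $h''_l/L$. The second follows from the concavity and monotonicity of $\rho_a$.

\medskip\noindent\emph{Step 2: the case $j>s$.}
Put $\ell=j-s$, so that $K=s-\ell$. Define $T,u,r,p,q$ by
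\[
sT^2=H-\ell\tau^2,\qquad sru=\ell\tau+L,\qquad sru^2=\ell\tau^2+Lu_1,\qquad p=\sqrt s\,c_1T,\qquad q=\sqrt s\,c_2 .
\]
By \eqref{eq:good}, \eqref{eq:u1} and \eqref{eq:tau}, both $\tau$ and $u_1$ are less than $h_j$. Hence $sT^2\ge\|h_S\|_2^2$ and $T\ge h_j$. The number $u$ is the mean of $\tau$ and $u_1$ with weights $\ell\tau$ and $L$. It follows that $T\ge u>0$ and $p\ge q$. Cauchy--Schwarz gives $sr\le\ell+L/u_1$, so
\[
p^2+q^2=c_1^2H+Kc_2^2\le\lambda,\qquad p^2+rq^2=c_1^2H+(sr-\ell)c_2^2\le1 .
\]
Moreover,
\[
sR^2=H+Lu_1\ge\|h\|_2^2,\qquad\sqrt s\,(pT+qru)=c_1H+c_2L,
\]
so \eqref{eq:c} gives \eqref{eq:goal2}. By convexity of $\psi$ and \eqref{eq:pen},
\[
sr\rho_a(u)=(\ell\tau+L)\psi(u)\le\ell\rho_a(\tau)+L\psi(u_1)\le P_a(h_{S^c}).
\]
Together with \eqref{eq:pen} and \eqref{eq:cone}, this proves \eqref{eq:goal1}.

\medskip\noindent\emph{Step 3: the case $j=s$.}
Put $T=\sqrt{H/s}$, $m=L/s$, $p_1=\sqrt s\,c_1T$ and $q_1=\sqrt s\,c_2$. Then \eqref{eq:c} and \eqref{eq:tau} give
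\begin{equation}\label{eq:p1}
\begin{gathered}
p_1^2+q_1^2\le\lambda,\qquad p_1^2+\frac m{u_1}q_1^2\le1,\qquad q_1T\le p_1m,\\
T^2+mu_1-(p_1T+q_1m)^2\le G(h)/s .
\end{gathered}
\end{equation}
Note that $u_0\le h_{s+1}\le T$. For every $u\in[u_0,T]$, the choice $r=m/u$ satisfies \eqref{eq:goal1}, by \eqref{eq:pen} and \eqref{eq:cone}. It remains to choose such a $u$ and a pair satisfying \eqref{eq:pq} for which
\begin{equation}\label{eq:goal3}
T^2+mu-(pT+qm)^2\le G(h)/s .
\end{equation}
Let $u_*=\lambda m/(2-\lambda)$. There are three cases.

\smallskip
(a) Suppose that $u_*\ge T$. Take $u=T$ and $p=q=(1+r)^{-1/2}$. Since $1+r\ge2/\lambda$, condition \eqref{eq:pq} holds. The left side of \eqref{eq:goal3} is zero.

\smallskip
(b) Suppose that $u_*<T$ and $p_1\ge q_1$. Take $(p,q)=(p_1,q_1)$ and $u=\min\{u_1,T\}$. Then \eqref{eq:goal3} follows from \eqref{eq:p1}, and so does \eqref{eq:pq} if $u=u_1$. If $u=T$, then $r<2/\lambda-1$. As $q^2\le\lambda/2$, we again have $p^2+rq^2\le\lambda+(2/\lambda-2)q^2\le1$.

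\smallskip
(c) Suppose that $u_*<T$ and $p_1<q_1$. Then $m>T$ by \eqref{eq:p1}. Take $p=q=\sqrt{\lambda/2}$ and $u=\max\{u_0,u_*\}$. Since $1+r\le2/\lambda$, condition \eqref{eq:pq} holds.

Assume first that $u=u_*$. The function
\[
J(\alpha,\beta)=T\sqrt{1-\alpha^2}-\frac{\alpha\beta m}{\sqrt{1-\alpha^2}}
\qquad\text{satisfies}\qquad
J(\alpha,\beta)^2=T^2+\frac{m^2\beta^2}{1-\alpha^2}-(\alpha T+\beta m)^2 .
\]
By \eqref{eq:p1}, $u_1\ge mq_1^2/(1-p_1^2)$, and hence $J(p_1,q_1)^2\le G(h)/s$. Both $p_1^2$ and $p_1q_1$ are at most $\lambda/2$, so
\[
J(p_1,q_1)\ge J(p,q)=\sqrt{1-\lambda/2}\,(T-u_*)>0 .
\]
The left side of \eqref{eq:goal3} equals $J(p,q)^2$, so \eqref{eq:goal3} holds.

Assume finally that $u=u_0$. Then $s(T^2+mu)=\|h\|_2^2$, and \eqref{eq:goal3} is equivalent to
\begin{equation}\label{eq:flat}
Q(h)\le\tfrac12\lambda s(T+m)^2 .
\end{equation}
Let $i$ be the smallest good index, so that $i\le s$, and put $t=L_i/(2s-i)$. Then $h_l>t$ for $l\le i$ and $h_l\le t$ for $l>i$. Apply Lemma \ref{lem:round} to the entries after the $i$th, with $2s-i$ in place of $K$, and keep the first $i$ entries fixed. The mean is preserved, so \eqref{eq:Q} gives
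\[
Q(h)\le\lambda Z^2,\qquad\text{where}\quad Z^2=\sum_{l\le i}h_l^2+(2s-i)t^2 .
\]
Define $t'\ge t$ by $st'^2=\sum_{l\le s}\max\{h_l,t\}^2$, so that $Z^2=s(t'^2+t^2)$. Using $(2s-i)t=L_i$, Cauchy--Schwarz and $(m-T)(t'-t)\ge0$, we find
\[
Z^2=\sum_{l\le s}h_l\max\{h_l,t\}+tL\le s(Tt'+mt)\le\frac s2(T+m)(t'+t)\le\sqrt{\frac s2}\,(T+m)Z .
\]
This proves \eqref{eq:flat} and completes the proof.
\end{proof}

\section{Proofs of the upper bounds in Theorems \ref{thm:noiseless} and \ref{thm:noisy}}\label{app:B}
Divide $T,u,R,\sigma$ by $a$, keeping the same letters, and put $\phi(t)=t/(1+t)$. The constraints in \eqref{eq:E} become
\begin{equation}\label{eq:scaled}
r\phi(u)-\phi(T)\le2\gamma\theta,\qquad R^2-\sigma^2\le(1-\lambda)\nu^2,\qquad\text{where }\nu=\frac{2\eta}{a\sqrt{1-\delta}} .
\end{equation}
Put $\zeta=\sqrt{T^2+u^2}$ and $\omega=u\sqrt{r-1}$, so that $R^2=\zeta^2+\omega^2$. Let $(p,q)$ attain $\sigma$, and put $\chi=\sqrt{p^2+q^2}\le\sqrt\lambda$. By \eqref{eq:pq}, $\sigma\le\zeta\chi+\omega\sqrt{1-\chi^2}$. Therefore
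\[
\sqrt{R^2-\sigma^2}\ge\zeta\sqrt{1-\chi^2}-\omega\chi\ge\zeta\sqrt{1-\lambda}-\omega\sqrt\lambda,
\]
and so
\begin{equation}\label{eq:zeta}
\zeta-\omega/\sqrt\gamma\le\nu .
\end{equation}

Call a profile \emph{critical} if $\omega^2=\gamma\zeta^2$. If $\omega^2>\gamma\zeta^2$, we can raise $T$ and lower $r$, with $u$ and $R$ fixed, until the profile is critical. This preserves the first inequality in \eqref{eq:scaled}. For a critical profile, put $t=\zeta/\sqrt2$. Then
\[
u\le t\le T,\qquad r=1+2\gamma t^2/u^2,\qquad R=\sqrt{2(1+\gamma)}\,t .
\]

\begin{Lemma}\label{lem:crit}
Every critical profile has the following properties.
\begin{enumerate}
\item[(i)] If $\gamma(1+2t)\ge1$, then $r\phi(u)-\phi(T)\ge2\gamma\phi(t)$.
\item[(ii)] If $\delta<1/\sqrt2$, then $r\phi(u)-\phi(T)\ge2\gamma\phi\big(R/(\gamma D_0)\big)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Using $T^2-u^2=2(t^2-u^2)$, we compute
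\[
r\phi(u)-\phi(T)-2\gamma\phi(t)=\frac{2(t-u)}{1+u}\left[\frac{\gamma t(1+t+u)}{u(1+t)}-\frac{t+u}{(T+u)(1+T)}\right].
\]
Since $u\le t\le T$, the bracket is at least $(\gamma(1+2t)-1)/(1+t)$. This proves (i).

For (ii), put $\beta=(ru-T)/(2\gamma)$. Taking $w=T/u$ in \eqref{eq:D} shows that $\beta\ge R/(\gamma D_0)$. We have $u=\frac1rT+\frac{2\gamma}r\beta$ and $r\ge1+2\gamma$. Concavity and $\phi(0)=0$ now give $r\phi(u)\ge\phi(T)+2\gamma\phi(\beta)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:noiseless}]
Here $\nu=0$, so by \eqref{eq:zeta} it suffices to consider critical profiles. Put $t_0=\theta/(1-\theta)$. The lower bound on $\theta$ in \eqref{eq:closed} is equivalent to $\gamma(1+2t_0)\ge1$. If $t>t_0$, Lemma \ref{lem:crit}(i) gives $r\phi(u)-\phi(T)>2\gamma\theta$, contrary to \eqref{eq:scaled}. Hence $R\le\sqrt{2(1+\gamma)}\,t_0$. Since $2(1+\gamma)=(1+\delta)/\delta$, this is the upper bound in \eqref{eq:closed}. Finiteness for all $\theta<1$ follows because $E$ is nondecreasing in $y$ and $(3\delta-1)/(1+\delta)<1$.
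\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:noisy}]
We show that \eqref{eq:scaled} implies
\begin{equation}\label{eq:target}
(1-\theta)R\le\gamma D_0\theta+\Big(\frac{D_0}{\sqrt2}+\frac54\Big)\nu .
\end{equation}
Multiplying by $a\sqrt s$ and applying Theorem \ref{thm:main}(i) then gives \eqref{eq:new}. Note that $\gamma D_0\ge\sqrt{2(1+\gamma)}$, by taking $w=1$ in \eqref{eq:D}.

If $\omega^2\ge\gamma\zeta^2$, pass to a critical profile. Lemma \ref{lem:crit}(ii) gives $\phi(R/(\gamma D_0))\le\theta$, which implies \eqref{eq:target}.

Otherwise, define $T_0\in[u,T]$ and $R_0$ by
\[
\zeta_0=\sqrt{T_0^2+u^2}=\max\{\omega/\sqrt\gamma,\ \sqrt2\,u\},\qquad R_0^2=\zeta_0^2+\omega^2 .
\]
By \eqref{eq:zeta}, $0\le R-R_0\le\zeta-\zeta_0\le\nu$. The derivative of $\sqrt{T^2+u^2}$ in $T$ is at least $1/\sqrt2$ for $T\ge u$, so $T-T_0\le\sqrt2\,\nu$. Consequently,
\begin{equation}\label{eq:T0}
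r\phi(u)-\phi(T_0)\le2\gamma\theta+\frac{\sqrt2\,\nu}{1+T_0}.
\end{equation}

Suppose that $r\ge1+2\gamma$. Then $(T_0,u,r)$ is critical, and $\beta=R_0/(\gamma D_0)$ satisfies $\beta\le\zeta_0/\sqrt2\le T_0$. Combine Lemma \ref{lem:crit}(ii) with \eqref{eq:T0} and multiply by $(1+\beta)/(2\gamma)$. This gives $(1-\theta)\beta\le\theta+\nu/(\sqrt2\gamma)$. Since $R\le R_0+\nu$, we obtain \eqref{eq:target}.

Suppose instead that $r=1+2\gamma(1-\mu)$ with $0<\mu\le1$. Then $T_0=u$, and \eqref{eq:T0} gives $(1-\mu-\theta)u\le\theta+\nu/(\sqrt2\gamma)$. Since $R_0/u=\sqrt{1+r}\le\gamma D_0$, it follows that
\[
(1-\mu-\theta)R_0\le\gamma D_0\theta+D_0\nu/\sqrt2 .
\]
Also, $q^2\le\lambda/2$ implies $p^2+rq^2\le1-\mu(1-\lambda)$. By Cauchy--Schwarz, $R^2-\sigma^2\ge\mu(1-\lambda)R^2$, and hence $\sqrt\mu\,R\le\nu$. Therefore
\begin{align*}
(1-\theta)R&=(1-\mu-\theta)R_0+(1-\mu-\theta)(R-R_0)+\mu R\\
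&\le\gamma D_0\theta+D_0\nu/\sqrt2+(1-\mu+\sqrt\mu)\nu .
\end{align*}
As $1-\mu+\sqrt\mu\le5/4$, this proves \eqref{eq:target}.

Finally, let $\delta\le1/3$, so that $\gamma\ge1$. For $w\ge1$ put $v=\sqrt{(1+w^2)/2}\ge1$. Then $w\le2v-1$, and
\[
\gamma(1+w^2)+1-w\ge2\gamma v+2(v-1)(\gamma v-1)\ge2\gamma v .
\]
The maximum in \eqref{eq:D} is thus attained at $w=1$, and $D_0=\sqrt{2(1+\gamma)}/\gamma=2\sqrt{\delta(1+\delta)}/(1-\delta)$.
\end{proof}

\end{document}
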